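# From Signs to Bounds: A Short Proof for Robust Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference-in-differences comparison identifies the average treatment effect on the treated when trends are parallel and treatment is not anticipated. Ban, Kédagni, Chen, and Denteh weaken both conditions and obtain sharp bounds on this effect. We give a short, self-contained proof of their result under the same hypotheses. It uses one identity and one formula for the counterfactual outcomes, and it has no cases on the sign of the effect or of the observed comparisons. It also shows that every value within the bounds can be attained with anticipation in at most one period. The two single-relaxation bounds and the misspecification-robust region follow from the same lemma.

**Keywords:** Difference-in-differences; bias set stability; anticipation; partial identification; sharp bounds

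## 1. Introduction

The difference-in-differences (DID) design compares the outcome gap between two groups after treatment with the gap before it. The comparison equals the average treatment effect on the treated (ATT) if the selection bias is constant over time and the treated group does not react in advance. Both conditions concern counterfactual outcomes, so it is useful to know what can be learned when they fail.

Ban, Kédagni, Chen, and Denteh (2026), hereafter BKCD, replace them with two weaker conditions. *Bias set stability* places the post-treatment selection bias within the range of the baseline biases. *Bounded anticipation* limits each anticipation effect to a discounted fraction of the ATT. Their Proposition 5.1 gives the sharp identified set under both conditions, called the robust difference-in-differences (RDID) estimand. We take this to be their main theorem.

The only earlier proof we know of is in their Appendix A.4, which has more than twenty numbered displays. For validity, it solves two inequalities separately for each sign of the ATT, introduces four auxiliary endpoints, and merges the solutions across three sign patterns of the data. For sharpness, it reverses that algebra to select two baseline periods, truncates a target anticipation effect in every period, and verifies a cell-by-cell construction of the potential outcomes.

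This note makes three contributions. First, we replace that argument with a shorter one. Write the anticipation effect in period $t$ as a share $k_t$ of the ATT. The change in selection bias then factors as
$$
SB_1-SB_t=(1-k_t)\left(\frac{\theta_t^{DID}}{1-k_t}-ATT\right),
$$
and the first factor is positive. Bias set stability therefore says exactly that the ATT lies between the smallest and largest rescaled DID estimands. This gives validity at once. For sharpness, we either rescale none of the estimands or rescale one of them to equal the candidate value.

The ingredients have precedents. Malani and Reif (2015) model anticipation as a discounted treatment effect. Gong (2022, Theorem 1) bounds the ATT by rescaling a two-period DID estimand under parallel trends. The share parametrization, with the letter $k$, is Assumption 4 of Fenaroli (2026), the closest work besides BKCD. She also relaxes both assumptions, but restricts trends by the relative-magnitude bounds of Manski and Pepper (2018) and Rambachan and Roth (2023), which leads to a different identified set. Bracketing the ATT between DID estimands with biases of opposite sign appears in Ye, Keele, Hasegawa, and Small (2020), and BKCD also read bias set stability as a pair of inequalities. Imputing counterfactuals by a constant additive effect is standard (e.g., Rosenbaum, 2002). What we add is the use of the factorization to remove the sign analysis, together with the sharpness argument.

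Second, the proof gives a decomposition that BKCD do not state. The RDID set is the union of the no-anticipation interval and the intervals obtained from one baseline period at a time. Both the bounds and the decomposition extend to infinitely many baseline periods.

Third, the same lemma yields Propositions 3.1, 4.1, and 5.2 of BKCD. We keep their proposition numbers for ease of comparison. None of our proofs uses a result from their paper or from any other cited work. We do not revisit their results on inference, covariates, or multiple treatment periods.

Section 2 gives the model and the lemma. Sections 3 and 4 relax one assumption each, and Section 5 relaxes both. Section 6 allows infinitely many baselines, and Section 7 concludes. Proofs are in Appendix A. The proof of the main theorem consists of A.1 and A.4 alone.

## 2. Setting

### 2.1. The model

Let $\mathcal T_0\subseteq\{\ldots,-1,0\}$ be the set of pre-treatment periods, with $0\in\mathcal T_0$. We observe a treatment indicator $D\in\{0,1\}$, with $0<\mathbb P(D=1)<1$, and outcomes
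$$
Y_t=Y_t(1)D+Y_t(0)(1-D),\qquad t\in\mathcal T_0\cup\{1\}. \tag{2.1}
$$
As in BKCD, potential outcomes are integrable and may take any real values. Define
$$
\begin{aligned}
\theta_t^{OLS}&\equiv\mathbb E[Y_t\mid D=1]-\mathbb E[Y_t\mid D=0],\\
SB_t&\equiv\mathbb E[Y_t(0)\mid D=1]-\mathbb E[Y_t(0)\mid D=0],\\
AE_t&\equiv\mathbb E[Y_t(1)-Y_t(0)\mid D=1]\qquad(t\le 0),\\
ATT&\equiv\mathbb E[Y_1(1)-Y_1(0)\mid D=1].
\end{aligned}
$$
The first three are the observed gap, the selection bias, and the anticipation effect. By (2.1),
$$
SB_1=\theta_1^{OLS}-ATT,\qquad SB_t=\theta_t^{OLS}-AE_t\quad(t\le0). \tag{2.2}
$$
The DID estimand with baseline $t$ is $\theta_t^{DID}\equiv\theta_1^{OLS}-\theta_t^{OLS}$.

Fix the observed distribution. A *data-generating process* (DGP) is a joint law of $D$ and the potential outcomes that produces this distribution through (2.1). The *identified set* under given assumptions is the set of ATT values of the DGPs satisfying them. Bounds are *valid* if they contain this set and *sharp* if they equal it.

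### 2.2. Identifying assumptions

Fix a nonempty set of baseline periods $\mathcal I_0\subseteq\mathcal T_0$. It is finite except in Sections 3 and 6. Unless stated otherwise, $t$ ranges over $\mathcal I_0$.

**Assumption 2.1 (No anticipation).** $AE_t=0$ for all $t$.

**Assumption 2.2 (Strong parallel trends).** $SB_t=SB_1$ for all $t$.

BKCD propose the following replacements.

**Assumption 2.3 (Bounded anticipation).** For a known $c\in[0,1)$ and all $t$,
$$
|AE_t|\le c_t|ATT|,\qquad c_t\equiv c^{|t|+1}.
$$

**Assumption 2.4 (Bias set stability).** $\inf_t SB_t\le SB_1\le\sup_t SB_t$.

Assumption 2.1 is the case $c=0$ of Assumption 2.3.

### 2.3. Anticipation shares

**Definition 2.1.** A *type* is a pair $(\theta,k)$, where $\theta\in\mathbb R$ and $k=(k_t)_{t\in\mathcal I_0}$ satisfies $|k_t|\le c_t$. A DGP *has type* $(\theta,k)$ if $ATT=\theta$ and $AE_t=k_t\theta$ for all $t$. The *rescaled estimands* of the type are
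$$
x_t\equiv\frac{\theta_t^{DID}}{1-k_t}.
$$

As $k_t$ ranges over $[-c_t,c_t]$, the value $x_t$ ranges over the closed interval with endpoints $\theta_t^{DID}/(1\pm c_t)$. Call this interval $J_t$. It contains $\theta_t^{DID}$, the value at $k_t=0$.

**Lemma 2.1.** *For finite or infinite $\mathcal I_0$:*

*(i) A DGP satisfies Assumption 2.3 if and only if it has a type.*

*(ii) Every type is the type of some DGP.*

*(iii) In a DGP of type $(\theta,k)$,*
$$
SB_1-SB_t=(1-k_t)(x_t-\theta)\qquad\text{for all }t. \tag{2.3}
$$

Appendix A.1 gives the proof. By (i) and (ii), the data and bounded anticipation leave the type free. By (iii), any assumption on the signs of $SB_1-SB_t$ is the same assumption on the signs of $x_t-\theta$.

## 3. Allowing for nonparallel trends

We first keep no anticipation and weaken parallel trends.

**Proposition 3.1 (BKCD).** *Suppose that $\theta_t^{OLS}$ is bounded on $\mathcal I_0$, which may be infinite. Under Assumptions 2.1 and 2.4, the identified set for the ATT is*
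$$
\Theta^{\text{PT-RDID}}\equiv\Big[\inf_t\theta_t^{DID},\ \sup_t\theta_t^{DID}\Big].
$$

Appendix A.2 gives the proof. Here every share is zero, so the DID estimands themselves bracket the ATT.

## 4. Allowing for anticipation

We next keep strong parallel trends and permit anticipation. An interval $[a,b]$ with $a>b$ is empty.

**Proposition 4.1 (BKCD).** *Under Assumptions 2.2 and 2.3, the identified set for the ATT is $\Theta^{\text{AE-RDID}}\equiv\bigcap_tJ_t$, which equals*
$$
\left[\max_t\frac{\theta_t^{DID}}{1+c_t},\ \min_t\frac{\theta_t^{DID}}{1-c_t}\right]\cup\left[\max_t\frac{\theta_t^{DID}}{1-c_t},\ \min_t\frac{\theta_t^{DID}}{1+c_t}\right]. \tag{4.1}
$$

Appendix A.3 gives the proof. Here every rescaled estimand must equal the ATT.

**Remark 4.1.** Every point of $J_t$ has the sign of $\theta_t^{DID}$. Under these assumptions, all the DID estimands therefore share the sign of the ATT. This is Lemma 4.1 of BKCD, proved there through six implications.

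## 5. Relaxing both assumptions

### 5.1. The joint bounds

We now state the main theorem. The bounds (5.1) are due to BKCD, and the decomposition (5.2) comes from the new proof.

**Proposition 5.1.** *Under Assumptions 2.3 and 2.4, the identified set for the ATT is the smallest interval containing every $J_t$, namely*
$$
\Theta^{\text{RDID}}\equiv\left[\min_t\min\left\{\frac{\theta_t^{DID}}{1+c_t},\frac{\theta_t^{DID}}{1-c_t}\right\},\ \max_t\max\left\{\frac{\theta_t^{DID}}{1+c_t},\frac{\theta_t^{DID}}{1-c_t}\right\}\right]. \tag{5.1}
$$
*Moreover,*
$$
\Theta^{\text{RDID}}=\Theta^{\text{PT-RDID}}\cup\bigcup_tJ_t. \tag{5.2}
$$

Appendix A.4 gives the proof. The idea behind (5.2) is that each $J_t$ is attached to $\Theta^{\text{PT-RDID}}$ at the point $\theta_t^{DID}$, so the union has no gaps.

**Remark 5.1.** The proof attains each value in (5.1) in one of two ways. Either there is no anticipation, or anticipation occurs in a single baseline period whose selection bias equals $SB_1$. Allowing anticipation in several periods at once adds no further ATT values.

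**Example 5.1.** For Colombia's coca substitution program, BKCD (Section 8.1) estimate $\Theta^{\text{PT-RDID}}$ as $[-0.974,-0.714]$ and, at $c=0.5$, $\Theta^{\text{RDID}}$ as $[-1.429,-0.476]$. For $t\le-1$ we have $c_t\le1/4$, so $J_t$ cannot extend below $-0.974/0.75\approx-1.30$. The lower bound must then be an endpoint of $J_0$, whose other endpoint is $-1.429/3\approx-0.476$. Up to rounding, the estimated joint set is $J_0$, the interval from the last baseline year alone.

### 5.2. The misspecification-robust region

Building on Li, Kédagni, and Mourifié (2024), BKCD compare four bundles of assumptions:

| | Strong parallel trends | Bias set stability |
|---|---|---|
| No anticipation | $A_0$ | $A_{\text{PT-R}}$ |
| Bounded anticipation | $A_{\text{AE-R}}$ | $A_{\text{R}}$ |

Write $B\succeq C$ if every law satisfying $B$ also satisfies $C$, whatever its observed distribution. Equivalent bundles are treated as one. We have $A_0\succeq A_{\text{PT-R}}\succeq A_{\text{R}}$ and $A_0\succeq A_{\text{AE-R}}\succeq A_{\text{R}}$.

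A bundle $B$ is *data-consistent* if its identified set $\Theta(B)$ is nonempty. It is a *minimum relaxation* if it is data-consistent and no strictly stronger bundle among the four is. The *misspecification-robust region* $\Theta^*$ is the union of $\Theta(B)$ over the minimum relaxations.

**Proposition 5.2 (BKCD).** *Let $0<c<1$. The bundles $A_{\text{PT-R}}$ and $A_{\text{R}}$ are always data-consistent. The bundle $A_{\text{AE-R}}$ is data-consistent exactly when $\Theta^{\text{AE-RDID}}\neq\varnothing$. The bundle $A_0$ is data-consistent exactly when $\theta_t^{OLS}$ is constant on $\mathcal I_0$, and it then identifies the ATT as the common DID value $\theta^{DID}_{\rm com}$. The minimum relaxations and $\Theta^*$ are as follows.*

| Case | Minimum relaxations | $\Theta^*$ |
|---|---|---|
| $\theta_t^{OLS}$ constant | $A_0$ | $\{\theta^{DID}_{\rm com}\}$ |
| Nonconstant, $\Theta^{\text{AE-RDID}}=\varnothing$ | $A_{\text{PT-R}}$ | $\Theta^{\text{PT-RDID}}$ |
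| Nonconstant, $\Theta^{\text{AE-RDID}}\neq\varnothing$ | $A_{\text{PT-R}},\ A_{\text{AE-R}}$ | $\Theta^{\text{PT-RDID}}\cup\Theta^{\text{AE-RDID}}$ |

*In all three cases, $\varnothing\neq\Theta^*\subseteq\Theta^{\text{PT-RDID}}\cup\Theta^{\text{AE-RDID}}\subseteq\Theta^{\text{RDID}}$.*

Appendix A.5 gives the proof. It follows the outline of BKCD, but reads the incomparability of $A_{\text{PT-R}}$ and $A_{\text{AE-R}}$ directly from their identified sets.

## 6. Extension to infinitely many baseline periods

BKCD prove the joint bounds for finite $\mathcal I_0$. The boundedness condition of Proposition 3.1 is enough.

**Proposition 6.1.** *Suppose that $\mathcal I_0$ is infinite and $\theta_t^{OLS}$ is bounded on it. Under Assumptions 2.3 and 2.4, the identified set for the ATT is the smallest closed interval containing every $J_t$. It equals $\Theta^{\text{PT-RDID}}\cup\bigcup_tJ_t$.*

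Appendix A.6 gives the proof. Discounting makes the intervals from distant baselines short, which keeps the union closed.

## 7. Conclusion

Bounded anticipation lets each DID estimand be rescaled within an interval $J_t$. Strong parallel trends requires all the rescaled estimands to equal the ATT, which gives the intersection of these intervals. Bias set stability requires only that they bracket the ATT, which gives their convex hull. In both cases, constant treatment effects suffice to attain every value.

## Appendix A. Proofs

### A.1. A proof of Lemma 2.1

(i) Suppose Assumption 2.3 holds, and put $\theta=ATT$. If $\theta\neq0$, take $k_t=AE_t/\theta$. If $\theta=0$, every $AE_t$ is zero, and we take $k=0$. Conversely, a DGP of type $(\theta,k)$ has $|AE_t|=|k_t\theta|\le c_t|ATT|$.

(ii) Put $\tau_1=\theta$, $\tau_t=k_t\theta$ for $t\in\mathcal I_0$, and $\tau_t=0$ for $t\in\mathcal T_0\setminus\mathcal I_0$. In every period define
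$$
Y_t(d)\equiv Y_t+(d-D)\tau_t,\qquad d\in\{0,1\}.
$$
These variables are integrable, and (2.1) holds because $Y_t(D)=Y_t$. Since $Y_t(1)-Y_t(0)=\tau_t$, the DGP has type $(\theta,k)$.

(iii) By (2.2), $SB_1-SB_t=\theta_t^{DID}-(1-k_t)\theta=(1-k_t)(x_t-\theta)$. $\square$

### A.2. A proof of Proposition 3.1

By Lemma 2.1 with $c=0$, the DGPs without anticipation are those of type $(\theta,0)$, and every $\theta$ occurs. Assumption 2.4 says that
$$
\inf_t(SB_1-SB_t)\le0\le\sup_t(SB_1-SB_t).
$$
Since $SB_1-SB_t=\theta_t^{DID}-\theta$, this holds exactly when $\theta\in\Theta^{\text{PT-RDID}}$. $\square$

### A.3. A proof of Proposition 4.1

By (2.3), a DGP of type $(\theta,k)$ satisfies Assumption 2.2 exactly when $x_t=\theta$ for all $t$. Shares with this property exist exactly when $\theta\in\bigcap_tJ_t$. By Lemma 2.1(i) and (ii), this intersection is the identified set.

Each interval in (4.1) is contained in every $J_t$. Conversely, let $\theta\in\bigcap_tJ_t$, so that every $\theta_t^{DID}$ has the sign of $\theta$. If $\theta\ge0$, the left endpoint of each $J_t$ is $\theta_t^{DID}/(1+c_t)$, and $\theta$ lies in the first interval of (4.1). If $\theta<0$, the left endpoint is $\theta_t^{DID}/(1-c_t)$, and $\theta$ lies in the second. $\square$

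### A.4. A proof of Proposition 5.1

Since $\mathcal I_0$ is finite, Assumption 2.4 says that $SB_1-SB_t$ is nonpositive for some $t$ and nonnegative for some $t$. The factor $1-k_t$ in (2.3) is positive. Hence a DGP of type $(\theta,k)$ satisfies Assumption 2.4 if and only if
$$
\min_tx_t\le\theta\le\max_tx_t. \tag{A.1}
$$

*Validity.* A DGP satisfying both assumptions has a type $(ATT,k)$ by Lemma 2.1(i). Each $x_t$ lies in $J_t\subseteq\Theta^{\text{RDID}}$, so (A.1) puts the ATT in the interval $\Theta^{\text{RDID}}$.

*Sharpness.* Let $H=[\min_t\theta_t^{DID},\max_t\theta_t^{DID}]$ and $S=H\cup\bigcup_tJ_t$. Each interval $J_t$ meets $H$ at $\theta_t^{DID}$, so $S$ is an interval. It contains every $J_t$, and therefore contains $\Theta^{\text{RDID}}$. Take any $\theta\in S$.

- If $\theta\in H$, set $k=0$.
- If $\theta\in J_s$, choose $k_s\in[-c_s,c_s]$ with $x_s=\theta$, and set the other shares to zero.

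In either case (A.1) holds. By Lemma 2.1(ii) there is a DGP of type $(\theta,k)$. It satisfies Assumption 2.3 by Lemma 2.1(i) and Assumption 2.4 by (A.1), and its ATT is $\theta$.

Thus every point of $S\supseteq\Theta^{\text{RDID}}$ is attained. Validity then gives $S=\Theta^{\text{RDID}}$, which is (5.2). $\square$

### A.5. A proof of Proposition 5.2

*Step 1: Data consistency.* Proposition 4.1 with $c=0$ gives $\Theta(A_0)=\bigcap_t\{\theta_t^{DID}\}$. Propositions 3.1, 4.1, and 5.1 give the other three identified sets. All the statements on data consistency follow.

*Step 2: Minimum relaxations.* If $A_0$ is data-consistent, it is the only minimum relaxation, because it implies every other bundle.

Otherwise $\mathcal I_0$ has at least two elements, and we show that $A_{\text{PT-R}}$ and $A_{\text{AE-R}}$ are incomparable. The relation $B\succeq C$ forces $\Theta(B)\subseteq\Theta(C)$ at every observed distribution. Any vector $(v_t)$ of DID estimands can occur: take $Y_1=0$ and $Y_t=-v_tD$.

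- If every $v_t=1$, then $\Theta^{\text{PT-RDID}}=\{1\}$, while $\Theta^{\text{AE-RDID}}$ contains a neighborhood of $1$ because $c>0$. Hence $A_{\text{AE-R}}\not\succeq A_{\text{PT-R}}$.
- If two of the $v_t$ have opposite signs, then $\Theta^{\text{AE-RDID}}$ is empty and $\Theta^{\text{PT-RDID}}$ is not. Hence $A_{\text{PT-R}}\not\succeq A_{\text{AE-R}}$.

Since $A_{\text{AE-R}}\succeq A_{\text{R}}$, the first point also gives $A_{\text{R}}\not\succeq A_{\text{PT-R}}$. So $A_{\text{R}}$ is strictly weaker than the data-consistent bundle $A_{\text{PT-R}}$. The minimum relaxations are therefore $A_{\text{PT-R}}$ and, when it is data-consistent, $A_{\text{AE-R}}$.

*Step 3: The region.* Taking unions gives the last column of the table, and each entry is nonempty. The inclusions hold because a stronger bundle has a weakly smaller identified set. $\square$

### A.6. A proof of Proposition 6.1

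The factors $1-k_t$ in (2.3) lie in $[1-c,1+c]$, and $1-c>0$. Hence $\inf_t(SB_1-SB_t)>0$ if and only if $\inf_t(x_t-\theta)>0$. Likewise, $\sup_t(SB_1-SB_t)<0$ if and only if $\sup_t(x_t-\theta)<0$. Criterion (A.1) therefore holds with infimum and supremum in place of minimum and maximum.

*Validity.* By Lemma 2.1(i) and this criterion, the ATT lies in $[\inf_tx_t,\sup_tx_t]$ for some points $x_t\in J_t$. It thus lies in every closed interval containing all the $J_t$.

*Sharpness.* Let $H=\Theta^{\text{PT-RDID}}$ and $S=H\cup\bigcup_tJ_t$. As in A.4, $S$ is an interval, and the same two choices of shares attain each of its points. It remains to show that $S$ is closed.

Each $J_t$ meets $H$ and has length $2c_t|\theta_t^{DID}|/(1-c_t^2)$, which tends to zero as $t\to-\infty$. A point outside $S$ has positive distance from $H$, so it has a neighborhood that misses $H$ and meets only finitely many $J_t$. These intervals are closed and do not contain the point, so a smaller neighborhood misses $S$.

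Thus $S$ is a closed interval containing every $J_t$, and all its points are attained. By validity, it is the smallest such interval and equals the identified set. $\square$
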